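# Optimal Dimension-Free Regret for Model-Free Nonstochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a stable linear system under adversarial disturbances and convex costs, when the learner sees only the states and the scalar costs it pays. Ghai et al. (2023) proved regret bounds for this problem that do not depend on the state dimension $d_x$. Their theorem needs an oracle that supplies an invertible linear image of every disturbance. With $d_u\le d_x$ controls, it gives regret $\tilde O(d_uT^{3/4})$ for convex costs and $\tilde O(d_u^{4/3}T^{2/3})$ for smooth costs.

We remove the oracle and improve both bounds. An efficient controller with no model, simulator or value function attains regret $\tilde O((d_uT)^{3/4})$ and $\tilde O(d_uT^{2/3})$ respectively, in expectation and with high probability.

We also prove that these are the optimal $d_x$-free rates, in both $d_u$ and $T$, up to logarithmic factors. The lower bound holds even for a learner that knows the system and all disturbances in advance. Both results extend to every Hölder smoothness exponent between the two cases.

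## 1 Introduction

Online nonstochastic control competes with policies that act linearly on past disturbances (Agarwal et al., 2019). Running such a policy appears to require a model, because a disturbance is the gap between the observed state and the predicted one. Learning it from scalar costs appears expensive, because the number of parameters grows with the state dimension.

Ghai, Gupta, Xia, Singh and Hazan (2023) addressed both difficulties. They replace the disturbance $w_t$ by a *pseudo-disturbance*, computed from value functions or a simulator, and they explore in action space. Their main theorem (Theorem 4, formally Theorem 8) assumes that the pseudo-disturbance equals $\mathcal Tw_t$ for an invertible $\mathcal T$. With $d_{\min}=\min\{d_x,d_u\}$, it bounds the expected regret by
$$\tilde O\big(\sqrt{d_ud_{\min}}\,T^{3/4}\big)\ \text{ for convex costs},\qquad \tilde O\big((d_ud_{\min}T)^{2/3}\big)\ \text{ for smooth costs},$$
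times a polynomial in the condition number of $\mathcal T$.

This leaves two questions. The oracle carries $d_x$ coordinates of exact model information in every round: can one do without it and still pay nothing for $d_x$? And what is the best regret that does not depend on $d_x$? We answer both.

### 1.1 Our Contributions

- We give a controller that needs **no disturbance oracle** and no knowledge of the system matrices (Algorithm 1). Its running time per round is linear in $d_x$.
- We prove **smaller regret bounds**, $\tilde O(d_u^{1/2}d_{\min}^{1/4}T^{3/4})$ and $\tilde O(d_u^{2/3}d_{\min}^{1/3}T^{2/3})$ (Theorem 3). They save factors $d_{\min}^{1/4}$ and $d_{\min}^{1/3}$, involve no condition number, and hold with high probability.
- We prove **matching lower bounds** (Theorem 4). For $T\ge d_u^3$, they identify the minimax regret up to logarithms once $d_x\ge\sqrt{T/d_u}$ for convex costs, and once $d_x\ge T^{1/3}$ for smooth costs.

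The table compares the bounds for $d_x\ge d_u$, omitting logarithms. The first row is as reported by Ghai et al.

| | Learner is given | Convex | Smooth |
|---|---|---|---|
| Cassel and Koren (2020) | the system | $d_ud_x^{1/2}T^{3/4}$ | $d_u^{4/3}d_x^{2/3}T^{2/3}$ |
| Ghai et al. (2023) | $\mathcal Tw_t$ | $d_uT^{3/4}$ | $d_u^{4/3}T^{2/3}$ |
| **Theorem 3** | neither | $d_u^{3/4}T^{3/4}$ | $d_uT^{2/3}$ |
| **Theorem 4** (lower bound; large $d_x$, $T\ge d_u^3$) | the system and all $w_t$ | $d_u^{3/4}T^{3/4}$ | $d_uT^{2/3}$ |

### 1.2 Control with a Self-Calibrated Signal

To recover $w_t$ one would have to learn a $d_x\times d_x$ matrix. We avoid this by working with the state that the system would have reached under zero control. Computing that state requires only the response to the $d_u$ inputs, and this response can be estimated at a rate free of $d_x$.

The estimate is imperfect, so the controller's own exploration leaks into its signal. A one-point gradient estimator divides by the small exploration scale, and could therefore amplify the leak. The main step of the upper bound shows that it does not.

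The better dimension factors have a simpler cause. Our gradient estimates have rank one, so no dimension factor is lost when they are measured in Frobenius norm.

For the lower bound, the disturbances cycle through orthogonal directions and each direction carries its own small bandit problem. The controller may play any action. We therefore design convex costs for which large actions reveal no more than small ones.

### 1.3 Related Work

**Bandit control.** Gradu et al. (2020) and Cassel and Koren (2020) introduced bandit feedback to nonstochastic control. Gradu et al. also obtain $T^{3/4}$ regret for unknown systems, with polynomial dependence on the problem parameters. We use their device of delayed updates. For strongly convex smooth costs, $\sqrt T$ regret is known (Sun et al., 2023; Suggala et al., 2024; Sun and Lu, 2024). One can also lower the exponent of $T$ by mini-batching (Arora et al., 2012) a $\sqrt T$-regret convex bandit algorithm, such as that of Bakhtiari et al. (2026). These approaches pay polynomially in $d_x$. Theorem 4 shows that such a price is unavoidable.

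**Unknown systems.** Policies that act on the zero-control trajectory are due to Simchowitz et al. (2020). Identification from random inputs under adversarial noise comes from Simchowitz et al. (2019) and Hazan et al. (2020). We adopt both ideas. What we add is a dimension-free analysis of their interaction with bandit gradient estimates.

**Action-space exploration and lower bounds.** The one-point estimator is due to Flaxman et al. (2005). Vemula et al. (2019) showed that exploring in action space avoids dependence on the input dimension. The closest lower bound is that of Saha et al. (2021), who prove $\Omega(\min\{\sqrt{dT},T^{3/4}\})$ for scalar actions and $d$-dimensional contexts. We borrow their use of orthogonal contexts. Their instance has linear losses and confines the learner to a small parameter cube, so it does not apply to an unconstrained controller. It also does not address vector actions or smoothness. Reducing regret to estimation follows Shamir (2013). Rajaraman and Han (2026) show that, without contexts, $\sqrt d\,T^{3/4}$ is optimal for $d^2\lesssim T\lesssim d^{10/3}$.

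### 1.4 Paper Outline

Section 2 fixes the setting and Section 3 constructs the signal. Section 4 presents the algorithm and its guarantee, and Section 5 presents the lower bound. Appendix A collects notation. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## 2 Setting and Preliminaries

The state $x_t\in\mathbb R^{d_x}$ and control $u_t\in\mathbb R^{d_u}$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0 .$$
We set $x_t=0$ and $u_t=0$ for $t\le0$, and $w_t=0$ for $t<0$. In round $t$ the learner sees $x_t$, chooses $u_t$, and then sees the number $c_t(y_t)$, where $y_t=(x_t,u_t)$. The disturbances and costs are arbitrary but fixed before play.

Fix $\kappa\ge1$, $\rho\in[1/2,1)$ and $p\in[1,2]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We assume the following.

1. $\|A^i\|\le\kappa\rho^i$ for all $i\ge0$, $\|B\|\le\kappa$, and $\|w_t\|\le\kappa$.
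2. Each $c_t$ is convex, $|c_t(y)|\le\kappa(1+\|y\|^2)$, and all subgradients at $y$ have norm at most $\kappa(1+\|y\|)$.
3. If $p>1$, each $c_t$ is differentiable and $\|\nabla c_t(y)-\nabla c_t(y')\|\le\kappa\|y-y'\|^{p-1}$.

Thus $p=1$ means general convex costs and $p=2$ means smooth costs. The learner knows $\kappa,\rho,p,T$ and the dimensions.

The benchmark is the class of disturbance-action policies
$$u_t^M=\sum_{i\ge1}M_iw_{t-i},\qquad M\in\mathcal M=\{(M_i)_{i\ge1}:\|M_i\|\le\kappa\rho^i\}.$$
Writing $y_t^M$ for the trajectory of policy $M$, we define
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(y_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(y_t^M).$$

For suitable $\kappa$ and $\rho$, this covers the assumptions and the comparator class of Ghai et al. (Appendix E.2). We read their bound on the cost as a bound on its absolute value, as their proof does.

We write $a\lesssim b$ if $a\le Cb$, where $C$ is polynomial in $\kappa$ and $1/(1-\rho)$ and depends on nothing else. For a random vector or scalar $X$, let $|X|_q=(\mathbb E\|X\|^q)^{1/q}$. Throughout,
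$$h=\Big\lceil\frac{\log(2T)}{1-\rho}\Big\rceil,\qquad R=\frac{2\kappa^2}{(1-\rho)^{3/2}},$$
so that $\rho^h\le1/T$.

## 3 Signals and Policies without an Oracle

### 3.1 The Zero-Control State

Let $G_i=A^{i-1}B$ and $z_t=\sum_{i\ge1}A^{i-1}w_{t-i}$. Then
$$x_t=z_t+\sum_{i\ge1}G_iu_{t-i},$$
and $z_t$ does not depend on the controls. We stack its recent values with decaying weights:
$$\phi_t=\big(\rho^{j/2}z_{t-j}\big)_{j=0}^h\in\mathbb R^{(h+1)d_x}.$$
Every benchmark policy is, up to a negligible error, a bounded linear function of $\phi_t$.

**Lemma 1.** *For all $t$ we have $\|\phi_t\|\le R$. For each $M\in\mathcal M$ there is a matrix $\Theta^M$ such that*
$$\|\Theta^M\|\le R,\qquad\|\Theta^M\|_F^2\le d_{\min}R^2,\qquad\|u_t^M-\Theta^M\phi_t\|\lesssim\rho^h\quad\text{for all }t.$$

### 3.2 Calibration

During the first $T_0=m+h$ rounds, the learner plays independent uniformly random unit vectors. It then sets
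$$\hat G_i=\frac{d_u}{m}\sum_{s=1}^mx_{s+i}u_s^\top\quad(1\le i\le h),\qquad\hat G_i=0\quad(i>h).\tag{1}$$
The signal is
$$\boxed{\ \hat z_t=x_t-\sum_{i=1}^h\hat G_iu_{t-i},\qquad\hat\phi_t=\mathrm{Proj}_R\Big[\big(\rho^{j/2}\hat z_{t-j}\big)_{j=0}^h\Big],\ }\tag{2}$$
where $\mathrm{Proj}_R$ is the projection onto the Euclidean ball of radius $R$. With $\Delta_i=G_i-\hat G_i$, the error of the signal is
$$\hat z_t-z_t=\sum_{i\ge1}\Delta_iu_{t-i}.\tag{3}$$
We call $\varepsilon=\sum_{i\ge1}\|\Delta_i\|$ the *leak*. Its size does not depend on $d_x$.

**Lemma 2.** *If $m\ge h$, then $|\varepsilon|_q\lesssim\sqrt q\,hd_u/\sqrt m+\rho^h$ for all $q\ge2$.*

## 4 Algorithm and Main Theorem

Let $\Pi$ be the Frobenius projection onto $\{\Theta:\|\Theta\|\le R\}$. It clips singular values at $R$.

---
**Algorithm 1: Self-Calibrated Bandit Controller**

**Input:** calibration length $m$, exploration size $\delta$, step size $\eta$. Let $\sigma=\delta/\sqrt{d_u}$ and $T_0=m+h$.

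1. For $t\le T_0$, play independent uniformly random unit vectors. Compute $\hat G$ by (1).
2. Set $\Theta_{T_0+1}=0$, and $\hat\nabla_s=0$ for all $s\le T_0$.
3. For $t=T_0+1,\dots,T$:
   - Observe $x_t$ and compute $\hat\phi_t$ by (2).
   - Draw $n_t\sim\mathcal N(0,\sigma^2I)$, play $u_t=\Theta_t\hat\phi_t+n_t$, and observe $c_t(y_t)$.
   - If $s=t-h>T_0$, store $Q_s=\sum_{i=0}^hc_{s+i}(y_{s+i})$ and $\hat\nabla_s=\sigma^{-2}Q_s\,n_s\hat\phi_s^\top$.
   - Update $\Theta_{t+1}=\Pi\big[\Theta_t-\eta\hat\nabla_{t-2h}\big]$.
---

A round costs $O(hd_xd_u^2)$ operations. We set
$$\Lambda=\frac{h^3d_u^2d_{\min}}{T},\qquad\delta=\Lambda^{\frac1{2p+2}},\qquad\eta=\frac{d_{\min}}{T\delta^p},\qquad m=\big\lceil(hd_uT)^{2/3}\big\rceil.\tag{4}$$
We may assume $\Lambda<1$. Otherwise the zero control has regret $\lesssim T$ and already meets the bounds below.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 with the parameters (4) satisfies*
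$$\mathbb E[\mathrm{Regret}_T]\lesssim T\Big(\frac{h^3d_u^2d_{\min}}{T}\Big)^{\frac p{2p+2}}.$$
*For each $\zeta\in(0,1)$, with probability at least $1-\zeta$, the regret obeys the same bound multiplied by $\log^3(e/\zeta)$. In particular, the regret is*
$$\tilde O\big(d_u^{1/2}d_{\min}^{1/4}T^{3/4}\big)\ \text{ for convex costs},\qquad\tilde O\big(d_u^{2/3}d_{\min}^{1/3}T^{2/3}\big)\ \text{ for smooth costs}.$$

The algorithm of Ghai et al. also observes states and costs. Theorem 3 therefore uses less information than their theorem, and its bounds are smaller.

### 4.1 Why the Update Works

This subsection gives intuition, and Appendix C gives the proof.

Gaussian integration by parts says that $\sigma^{-2}Q_sn_s$ estimates the total derivative of $Q_s$ with respect to $n_s$. The noise $n_s$ can reach $Q_s$ along three paths.

- It moves the state directly. This is the derivative we want.
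- It changes later parameters $\Theta_t$. The delay closes this path for $h$ rounds.
- It changes later signals through the leak (3). We show that this path has gain $O(\varepsilon)$.

The bias is therefore $O(\varepsilon)$. Bounding the effect of the leak on the cost *values* would give only $O(\varepsilon/\sigma)$, which is too large.

## 5 Lower Bound

**Theorem 4.** *Let $\kappa\ge5$. Fix any $d_x,d_u,T\ge1$, any $p\in[1,2]$, and any $(A,B)$ satisfying Assumption 1. For every learner there are disturbances and costs satisfying Assumptions 1–3 such that*
$$\mathbb E[\mathrm{Regret}_T]\ \ge\ 10^{-4}\min\Big\{T,\ \ d_u\sqrt{d_xT},\ \ T\Big(\frac{d_u^2d_{\min}}{T}\Big)^{\frac p{2p+2}}\Big\}.$$
*This holds even if the learner is told $A$, $B$ and the whole disturbance sequence. For $p=2$ and $B=0$, the costs can also be taken $\frac18$-strongly convex.*

Combining the two theorems gives the optimal dimension-free rate.

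**Corollary 5.** *Fix $\kappa\ge5$ and $\rho$. Suppose $T\ge d_u^3$ and $d_x\ge d_u(T/d_u^3)^{1/(p+1)}$. Then the minimax expected regret is*
$$\tilde\Theta\Big(T\,(d_u^3/T)^{\frac p{2p+2}}\Big),$$
*whether or not the learner is given the system and the disturbances. No other value of $d_x$ gives a larger order. The rate is $\tilde\Theta((d_uT)^{3/4})$ for $p=1$ and $\tilde\Theta(d_uT^{2/3})$ for $p=2$.*

*Proof.* The hypotheses give $d_{\min}=d_u$ and make the third term in Theorem 4 the smallest. Theorem 3 matches that term, and applies to every $d_x$ because $d_{\min}\le d_u$. ∎

Theorem 4 is also informative at smaller $d_x$. For every pair $(d_x,d_u)$, the regret is linear at $T=d_u^2d_{\min}$. Hence the coefficients $d_u^{1/2}d_{\min}^{1/4}$ and $d_u^{2/3}d_{\min}^{1/3}$ cannot be reduced, beyond logarithms, in a bound valid for all $T$. Moreover, any $\sqrt T$ guarantee must carry a factor $d_u\sqrt{d_x}$, even for strongly convex smooth costs.

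## 6 Conclusion

For stable linear systems, the optimal regret that is free of the state dimension can be attained from states and scalar costs alone. In high dimension, knowing the model or the disturbances improves it by at most logarithmic factors.

Our bounds do not determine the minimax regret when $d_x$ is below the threshold of Corollary 5, where algorithms that pay for $d_x$ can have a better exponent of $T$. They also leave open the exact logarithmic factors and the case of adversaries that react to the learner.

## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
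- A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- U. Ghai, A. Gupta, W. Xia, K. Singh, E. Hazan. Online nonstochastic model-free reinforcement learning. NeurIPS, 2023. arXiv:2305.17552.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
- E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- A. Saha, N. Natarajan, P. Netrapalli, P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. ICML, 2021.
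- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. COLT, 2019.
- M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
- Y. J. Sun, Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
- Y. J. Sun, S. Newman, E. Hazan. Optimal rates for bandit nonstochastic control. NeurIPS, 2023.
- A. Vemula, W. Sun, J. A. Bagnell. Contrasting exploration in parameter and action space: a zeroth-order optimization perspective. AISTATS, 2019.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $y_t$ | state-control pair $(x_t,u_t)$ |
| $z_t,\ \phi_t$ | zero-control state and its weighted history |
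| $\hat z_t,\ \hat\phi_t$ | their estimates (2) |
| $G_i,\ \Delta_i,\ \varepsilon$ | impulse response, its estimation error, and the leak |
| $n_t,\ \sigma,\ \delta$ | exploration noise, its scale per coordinate, and $\sigma\sqrt{d_u}$ |
| $Q_s,\ \hat\nabla_s$ | total cost of rounds $s,\dots,s+h$, and the gradient estimate |
| $g_t$ | least-norm subgradient of $c_t$ at $y_t$ |
| $H_i$ | the map $u\mapsto(0,u)$ if $i=0$, and $u\mapsto(G_iu,0)$ if $i\ge1$ |

By Assumption 1, $\|H_i\|\lesssim\rho^i$ and $\|z_t\|\le\kappa^2/(1-\rho)$. Every control sequence satisfies
$$y_t=(z_t,0)+\sum_{i\ge0}H_iu_{t-i}.\tag{5}$$

## Appendix B: Signal Proofs

### B.1 Proof of Lemma 1

First, $\|\phi_t\|^2\le\sum_j\rho^j\kappa^4/(1-\rho)^2\le R^2$.

Since $w_{t-1}=z_t-Az_{t-1}$ for all $t$,
$$u_t^M=\sum_{j\ge0}P_jz_{t-j},\qquad P_j=M_{j+1}-M_jA,\quad M_0=0.$$
Here $\|P_j\|\le2\kappa^2\rho^j$. Let $\Theta^M$ be the block row $[\rho^{-j/2}P_j]_{j=0}^h$. Then
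$$\|\Theta^M\|^2\le\sum_j\rho^{-j}\|P_j\|^2\le\frac{4\kappa^4}{1-\rho}\le R^2.$$
Each $P_j$ has rank at most $d_{\min}$, so the same sum gives $\|\Theta^M\|_F^2\le d_{\min}R^2$. Finally, $u_t^M-\Theta^M\phi_t=\sum_{j>h}P_jz_{t-j}$, which has norm $\lesssim\rho^h$. ∎

### B.2 Proof of Lemma 2

Fix $i\le h$. The calibration controls are independent and centered, with covariance $I/d_u$, and $z_t$ is deterministic. Hence $\mathbb E[x_{s+i}u_s^\top]=G_i/d_u$ and $\mathbb E\hat G_i=G_i$.

During calibration $\|x_t\|\lesssim1$. Replacing one control $u_k$ by another unit vector changes $x_t$ by at most $2\|G_{t-k}\|$ for $t>k$, and leaves earlier states unchanged. So it changes $\hat G_i$ in Frobenius norm by at most
$$\frac{d_u}m\Big(2\max_{t\le T_0}\|x_t\|+2\sum_{j\ge1}\|G_j\|\Big)\lesssim\frac{d_u}m,$$
where the maximum is over both runs.

There are $m+h\le2m$ controls. The Efron–Stein inequality, summed over matrix entries, gives $\mathbb E\|\Delta_i\|_F^2\lesssim d_u^2/m$. By McDiarmid's inequality, $\|\Delta_i\|_F$ is sub-Gaussian about its mean with variance proxy $\lesssim d_u^2/m$. Its $L^q$ norm is therefore $\lesssim\sqrt q\,d_u/\sqrt m$. Sum over $i\le h$ and add $\sum_{i>h}\|G_i\|\lesssim\rho^h$. ∎

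## Appendix C: Main Result

### C.1 A Moment Bound

**Theorem 6.** *With the parameters (4) and $\Lambda<1$, for every $q\ge2$,*
$$\big|\max\{\mathrm{Regret}_T,0\}\big|_q\lesssim q^3\,T\delta^p.$$

Theorem 3 follows from this. For the expectation, take $q=2$. For the tail, take $q=\max\{2,\log(1/\zeta)\}$ and apply Markov's inequality to the $q$-th power at $e$ times the bound.

### C.2 Proof of Theorem 6

Since $\Lambda<1$, we have $T>h^3$ and hence $m\ge h$. Since $p/(2p+2)\le1/3$,
$$1\le h\le(hd_uT)^{2/3}\le T\Lambda^{1/3}\le T\delta^p.\tag{6}$$
Each calibration round has regret $\lesssim1$, so by (6) we may assume $T>T_0$.

Until the last step, we condition on the calibration phase. Thus $\varepsilon$ is a constant, and all expectations and norms $|\cdot|_q$ are conditional. Let $\mathcal F_t$ be generated by $n_{T_0+1},\dots,n_t$, and put $n_t=0$ for $t\le T_0$.

The vector $\hat\phi_s$ is $\mathcal F_{s-1}$-measurable and $\hat\nabla_s$ is $\mathcal F_{s+h}$-measurable. So $\Theta_{t+1}$ is $\mathcal F_{t-h}$-measurable, and
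$$\Theta_s,\Theta_{s+1},\dots,\Theta_{s+h}\ \text{ are }\mathcal F_{s-1}\text{-measurable}.\tag{7}$$

Let $M$ be a best policy. It is not random, because costs and disturbances are fixed before play. Put $\Theta^*=\Theta^M$ and $S=\{T_0+1,\dots,T-h\}$. For $s\in S$ define
$$\gamma_s=\sum_{i=0}^hH_i^\top g_{s+i},\qquad v_s=(\Theta_s-\Theta^*)\hat\phi_s,\qquad e_s=\Theta^*\hat\phi_s-u_s^M.$$
Then $u_s-u_s^M=n_s+v_s+e_s$. The vector $v_s$ is $\mathcal F_{s-1}$-measurable and $\|v_s\|\le2R^2$. We first record the sizes of these quantities.

**Lemma 7.** *For all $t\le T$, each of $\|u_t^M\|$, $\|y_t^M\|$ and $|c_t(y_t^M)|$ is $\lesssim1$. For $q\ge2$ and $s\in S$,*
$$|n_t|_q\lesssim\delta\sqrt q,\qquad|u_t|_q+|g_t|_q+|\gamma_s|_q\lesssim\sqrt q,\qquad|c_t(y_t)|_q\lesssim q,$$
$$|Q_s|_q\lesssim hq,\qquad|e_s|_q\lesssim\sqrt q\,(\varepsilon+\rho^h),\qquad\big|\,\|\hat\nabla_s\|_F\big|_q\lesssim q^{3/2}hd_u/\delta.$$

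Let $K=R/(1-\sqrt\rho)$, so that $K\lesssim1$. If $K\varepsilon>1/2$, Lemma 7 gives $|\mathrm{Regret}_T|_q\lesssim qT\lesssim qT\varepsilon$, which is within the bound (9) below. Assume from now on that $K\varepsilon\le1/2$.

By convexity and (5),
$$\mathrm{Regret}_T\le\sum_{t=1}^T\langle g_t,y_t-y_t^M\rangle=\sum_{1\le s\le t\le T}\big\langle H_{t-s}^\top g_t,\ u_s-u_s^M\big\rangle.$$
By Lemma 7 and Hölder's inequality, the $(s,t)$ term has $L^q$ norm $\lesssim q\rho^{t-s}$. The terms with $s\notin S$ or $t-s>h$ therefore have total norm $\lesssim q(T_0+h+T\rho^h)$.

The other terms sum to $\sum_{s\in S}\langle\gamma_s,n_s+v_s+e_s\rangle$. The part involving $e_s$ has norm $\lesssim qT(\varepsilon+\rho^h)$. Define
$$X_s=\langle\gamma_s,n_s+v_s\rangle-\sigma^{-2}Q_s\langle n_s,v_s\rangle.$$
Since $\langle\hat\nabla_s,\Theta_s-\Theta^*\rangle=\sigma^{-2}Q_s\langle n_s,v_s\rangle$, we obtain
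$$\mathrm{Regret}_T\le\sum_{s\in S}X_s+\sum_{s\in S}\langle\hat\nabla_s,\Theta_s-\Theta^*\rangle+E,\qquad|E|_q\lesssim q(T_0+T\varepsilon).\tag{8}$$

The next lemma says that the leak has little effect on how exploration propagates.

**Lemma 8.** *There are numbers $\beta_0,\dots,\beta_h\ge0$, depending only on the system and the calibration, with $\sum_i\beta_i\lesssim\varepsilon$ and the following property. If two runs have the same noise in every round except $s\in S$, then for $0\le i\le h$,*
$$\big\|y_{s+i}-y'_{s+i}-H_i(n_s-n_s')\big\|\le\beta_i\|n_s-n_s'\|.$$

It lets us bound the bias of the estimator without a factor $1/\sigma$.

**Lemma 9.** *For $s\in S$, $\big|\mathbb E[X_s\mid\mathcal F_{s-1}]\big|_q\lesssim q(\delta^p+\varepsilon)$.*

The fluctuations and the gradient descent term are controlled as follows.

**Lemma 10.** $\big|\sum_{s\in S}(X_s-\mathbb E[X_s\mid\mathcal F_{s-1}])\big|_q\lesssim q^2T\delta^p$.

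**Lemma 11.** *The sum $\sum_{s\in S}\langle\hat\nabla_s,\Theta_s-\Theta^*\rangle$ is at most a nonnegative random variable whose $L^q$ norm is $\lesssim q^3T\delta^p$.*

Substituting Lemmas 9–11 into (8) gives, conditionally on the calibration,
$$\big|\max\{\mathrm{Regret}_T,0\}\big|_q\lesssim q^3T\delta^p+q(T_0+T\varepsilon).\tag{9}$$
Now take the $L^q$ norm over the calibration. By Lemma 2 and the choice of $m$,
$$T_0+T|\varepsilon|_q\lesssim\sqrt q\,(hd_uT)^{2/3}.$$
By (6) this is $\lesssim\sqrt q\,T\delta^p$, which proves the theorem. ∎

### C.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 7.** The bounds for $M$ follow from the definition of $\mathcal M$, (5) and Assumption 2.

We have $\mathbb E\|n_t\|\le\delta$, so Gaussian concentration gives $|n_t|_q\lesssim\delta\sqrt q$. The two projections ensure $\|u_t\|\le R^2+\|n_t\|$ in every round. Since $\delta\le1$, (5) and Minkowski's inequality give $|u_t|_q+|y_t|_q\lesssim\sqrt q$. Assumption 2 then gives the bounds on $g_t$ and $c_t(y_t)$, and those on $\gamma_s$ and $Q_s$ follow by summation.

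By Lemma 1, $\phi_s$ lies in the ball of radius $R$. Projection is nonexpansive, so
$$\|\hat\phi_s-\phi_s\|\le\sum_{j=0}^h\rho^{j/2}\|\hat z_{s-j}-z_{s-j}\|.$$
By (3), the right side has $L^q$ norm $\lesssim\varepsilon\sqrt q$. Together with Lemma 1, this bounds $e_s$.

Finally, $\hat\nabla_s$ has rank at most one, so $\|\hat\nabla_s\|_F\le R\sigma^{-2}|Q_s|\,\|n_s\|$. Apply Hölder's inequality and use $\delta/\sigma^2=d_u/\delta$. ∎

**Proof of Lemma 8.** Let $a_i=\|u_{s+i}-u'_{s+i}\|$. Then $a_i=0$ for $i<0$ and $a_0=\|n_s-n_s'\|$.

By (7), the two runs use the same matrix $\Theta_{s+i}$ for $0\le i\le h$. For $1\le i\le h$, equations (2) and (3) and the nonexpansiveness of $\mathrm{Proj}_R$ give
$$a_i\le R\sum_{j\ge0}\rho^{j/2}\sum_{l\ge1}\|\Delta_l\|\,a_{i-j-l}=\sum_{l=1}^ik_la_{i-l},\qquad k_l=R\sum_{j=0}^{l-1}\rho^{j/2}\|\Delta_{l-j}\|.$$
Note that $\sum_lk_l\le K\varepsilon\le1/2$.

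Define $\bar a_0=1$ and $\bar a_i=\sum_{l=1}^ik_l\bar a_{i-l}$. By induction $a_i\le\bar a_ia_0$. Summing the recursion gives
$$\sum_{i=1}^h\bar a_i\le K\varepsilon\Big(1+\sum_{i=1}^h\bar a_i\Big),\qquad\text{so}\qquad\sum_{i=1}^h\bar a_i\le2K\varepsilon.$$
By (5),
$$y_{s+i}-y'_{s+i}-H_i(n_s-n_s')=\sum_{j=1}^iH_{i-j}(u_{s+j}-u'_{s+j}).$$
The lemma thus holds with $\beta_i=\sum_{j=1}^i\|H_{i-j}\|\bar a_j$. ∎

**Proof of Lemma 9.** We split $X_s$ into two parts.

*The exploration cost $\langle\gamma_s,n_s\rangle$.* If $p=1$, Lemma 7 gives $|\langle\gamma_s,n_s\rangle|_q\lesssim q\delta$, and conditioning does not increase this norm.

If $p>1$, let $\gamma_s^0$ be the value of $\gamma_s$ in the run where $n_s$ is replaced by $0$. It is a function of the other noises, so $\mathbb E[\langle\gamma_s^0,n_s\rangle\mid\mathcal F_{s-1}]=0$. By Lemma 8, the replacement moves each $y_{s+i}$ by $\lesssim\|n_s\|$. Assumption 3 then gives $\|\gamma_s-\gamma_s^0\|\lesssim\|n_s\|^{p-1}$. Hence
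$$\big|\mathbb E[\langle\gamma_s,n_s\rangle\mid\mathcal F_{s-1}]\big|\lesssim\mathbb E\|n_s\|^p\le\delta^p.$$

*The estimation bias.* Condition on all noises other than $n_s$. This fixes $v_s$, which we may assume is nonzero. Let $\partial$ denote the derivative with respect to $n_s$ along $v_s$.

By Lemma 8, $y_{s+i}$ is a Lipschitz function of $n_s$. At almost every point of each line parallel to $v_s$,
$$\|\partial y_{s+i}-H_iv_s\|\le\beta_i\|v_s\|.$$

The chain rule holds along such a line even if the cost is not differentiable. To see this, let $c$ be convex and let $y(\tau)$ be a Lipschitz curve. Both $y$ and $c\circ y$ are differentiable at almost every $\tau_0$. For any subgradient $g$ of $c$ at $y(\tau_0)$, the function $c(y(\tau))-\langle g,y(\tau)\rangle$ is minimized at $\tau_0$. So $(c\circ y)'(\tau_0)=\langle g,y'(\tau_0)\rangle$.

It follows that, almost everywhere,
$$\big|\partial Q_s-\langle\gamma_s,v_s\rangle\big|\le2R^2\sum_{i=0}^h\beta_i\|g_{s+i}\|.$$
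As a function of $n_s$, $Q_s$ is locally Lipschitz, and both it and its derivative grow at most quadratically. Gaussian integration by parts along $v_s$, followed by averaging over later noises, gives
$$\sigma^{-2}\,\mathbb E[Q_s\langle n_s,v_s\rangle\mid\mathcal F_{s-1}]=\mathbb E[\partial Q_s\mid\mathcal F_{s-1}].$$
Therefore the conditional mean of $\langle\gamma_s,v_s\rangle-\sigma^{-2}Q_s\langle n_s,v_s\rangle$ has $L^q$ norm at most
$$2R^2\sum_i\beta_i|g_{s+i}|_q\lesssim\sqrt q\,\varepsilon.$$
Adding the two parts proves the lemma. ∎

**Proof of Lemma 10.** Given $\mathcal F_{s-1}$, the variable $\langle n_s,v_s\rangle$ is centered Gaussian with standard deviation at most $2R^2\sigma$. Since $\sigma\le1$, Lemma 7 gives $|X_s|_q\lesssim q^{3/2}h/\sigma$.

The variable $X_s$ is $\mathcal F_{s+h}$-measurable. So within each residue class of $s$ modulo $h+1$, the centered variables $X_s-\mathbb E[X_s\mid\mathcal F_{s-1}]$ are martingale differences.

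Martingale differences $D_k$ satisfy $|\sum_kD_k|_q^2\le(q-1)\sum_k|D_k|_q^2$ for $q\ge2$ (Rio, 2009). Apply this to each class, and sum over classes using Cauchy–Schwarz. The total norm is
$$\lesssim\sqrt{q(h+1)T}\cdot\frac{q^{3/2}h}{\sigma}\lesssim\frac{q^2\sqrt{h^3d_uT}}{\delta}\le\frac{q^2T\sqrt\Lambda}{\delta}=q^2T\delta^p.\qquad∎$$

**Proof of Lemma 11.** For the analysis, continue the update through $t=T+h$. This uses only the estimates $\hat\nabla_s$ with $s\le T-h$. Since $\|\Theta^*\|\le R$ and $\Pi$ is nonexpansive,
$$\langle\hat\nabla_s,\Theta_{s+2h}-\Theta^*\rangle\le\frac{\|\Theta_{s+2h}-\Theta^*\|_F^2-\|\Theta_{s+2h+1}-\Theta^*\|_F^2}{2\eta}+\frac\eta2\|\hat\nabla_s\|_F^2.$$
Moreover, $\|\Theta_{s+2h}-\Theta_s\|_F\le\eta\sum_{j=s-2h}^{s-1}\|\hat\nabla_j\|_F$ and $\Theta_{T_0+2h+1}=0$. Summing over $S$ gives
$$\sum_{s\in S}\langle\hat\nabla_s,\Theta_s-\Theta^*\rangle\le\frac{\|\Theta^*\|_F^2}{2\eta}+\eta\sum_{s\in S}\sum_{j=s-2h}^s\|\hat\nabla_s\|_F\|\hat\nabla_j\|_F.$$
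By Lemmas 1 and 7, the right side has $L^q$ norm
$$\lesssim\frac{d_{\min}}\eta+\frac{q^3\eta Th^3d_u^2}{\delta^2}=T\delta^p+\frac{q^3T\Lambda}{\delta^{p+2}}=(1+q^3)T\delta^p.\qquad∎$$

## Appendix D: Proof of the Lower Bound

### D.1 The Hard Instance

Write $d=d_u$ and $\lambda=1/16$. For an integer $N\in[1,d_x]$ to be chosen later, set
$$b=\min\big\{1,\ (d/N)^{p/2},\ d\sqrt{N/T}\big\},\qquad r=b^{1/p}\le\min\{1,\sqrt{d/N}\}.$$
For $\theta,v\in\mathbb R^d$ with $\|\theta\|\le1$, define
$$\psi(v)=\frac v{1+\|v\|^2},\qquad F_\theta(v)=\sqrt{1+\|v\|^2}-1-\lambda\langle\theta,\psi(v)\rangle.$$
The parameter $\theta$ enters only through $\psi$, and $\|\psi\|\le1/2$ everywhere. This is why large actions do not help the learner.

**Lemma 12.** *The function $F_\theta$ is convex, with $\|\nabla F_\theta\|\le2$ and $\|\nabla^2F_\theta\|\le2$. Moreover,*
$$F_\theta(v)\ge\frac{\lambda^2}2\Big(\|\psi(v)/\lambda-\theta\|^2-\|\theta\|^2\Big),\qquad F_\theta(\lambda\theta)\le-\frac{\lambda^2}2\|\theta\|^2+\lambda^4.\tag{10}$$

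Let $f(\xi)=\cos^2(\pi\xi/2)\,\mathbf 1\{|\xi|\le1\}$, which is a $C^1$ probability density. Draw $\theta_1,\dots,\theta_N\in\mathbb R^d$ so that the coordinates of the vectors $\sqrt d\,\theta_j$ are independent with density $f$. Then $\|\theta_j\|\le1$. Independently, draw $\xi_1,\dots,\xi_T$ from $f$.

Let $j(t)\in\{1,\dots,N\}$ be congruent to $t$ modulo $N$, and let $\mathbf e_j$ be the $j$-th basis vector. The instance is
$$w_{t-1}=\mathbf e_{j(t)},\qquad c_t(x,u)=2+b\,F_{\theta_{j(t)}}(u/r)+\xi_t.$$

Every realization satisfies Assumptions 1–3 with $\kappa\ge5$. Indeed, $b/r=r^{p-1}\le1$, so $0\le c_t\le4+\|u\|$ and $\|\nabla c_t\|\le2$. Also
$$\|\nabla F_\theta(v)-\nabla F_\theta(v')\|\le4\min\{1,\|v-v'\|\}\le4\|v-v'\|^{p-1},$$
so $\nabla c_t$ has Hölder constant at most $4$.

### D.2 Proof of Theorem 4

The disturbances are deterministic, so the states carry no information beyond the learner's own controls. Let $\hat\theta_t=\psi(u_t/r)/\lambda$. By (10), low cost forces $\hat\theta_t$ to be close to $\theta_{j(t)}$. The next lemma rules this out.

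**Lemma 13.** *For every learner and every $t\le T$, $\mathbb E\|\hat\theta_t-\theta_{j(t)}\|^2\ge1/10$.*

On the other hand, one admissible policy can almost always solve all $N$ problems at once. Let $\Xi$ be the $d\times d_x$ matrix whose first $N$ columns are $\theta_1,\dots,\theta_N$ and whose other columns are zero.

**Lemma 14.** *With probability at least $1-10^{-4}$, $\|r\lambda\Xi\|\le1$.*

On this event, take $M_1=r\lambda\Xi$ and $M_i=0$ for $i>1$. This policy lies in $\mathcal M$ and plays $u_t^M=r\lambda\theta_{j(t)}$. Off the event, take $M=0$, for which $F_\theta(0)=0\le-\frac{\lambda^2}2\|\theta\|^2+\frac{\lambda^2}2$.

The terms $2+\xi_t$ cancel in the regret. By (10) and Lemmas 13 and 14,
$$\mathbb E\big[c_t(y_t)-c_t(y_t^M)\big]\ge b\lambda^2\Big(\frac1{20}-\lambda^2-\frac{10^{-4}}2\Big)\ge\frac b{6400}.$$
Hence some fixed realization of the costs has expected regret at least $bT/6400$.

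It remains to choose $N$. Let $\tau=\min\{1,\ d\sqrt{d_x/T},\ (d^2d_{\min}/T)^{p/(2p+2)}\}$.

- If $d_x\le d$, take $N=d_x$. Then $b=\min\{1,d\sqrt{d_x/T}\}\ge\tau$.
- If $d_x>d$ and $T\le d^3$, take $N=d$. Then $b=1\ge\tau$.
- Otherwise, let $N_*=d(T/d^3)^{1/(p+1)}\ge1$, which satisfies
$$(d/N_*)^{p/2}=d\sqrt{N_*/T}=(d^3/T)^{p/(2p+2)}.$$
Take $N=\min\{d_x,\lfloor N_*\rfloor\}$. Since $\lfloor N_*\rfloor\ge N_*/2$, we get $b\ge\tau/\sqrt2$.

As $6400\sqrt2<10^4$, the regret is at least $10^{-4}\tau T$, as claimed.

For the strongly convex statement, let $p=2$ and $B=0$. Replace $\sqrt{1+\|v\|^2}-1$ by $\|v\|^2/2$ in $F_\theta$, and add $\|x\|^2/2$ to every cost. Since $b=r^2$, inequality (11) below shows that the Hessian of $c_t$ lies between $I/8$ and $2I$, and Assumption 2 still holds. The added term is known to the learner and is the same for all policies. The inequalities (10) and the proof of Lemma 13 are unchanged, so the same bound follows. ∎

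### D.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 12.** Put $\omega=1+\|v\|^2$ and $\ell(v)=\langle\theta,\psi(v)\rangle$. Differentiation gives
$$\nabla\ell=\frac1\omega\Big(I-\frac{2vv^\top}\omega\Big)\theta,\qquad\nabla^2\ell=-\frac{2\big(\theta v^\top+v\theta^\top+\langle\theta,v\rangle I\big)}{\omega^2}+\frac{8\langle\theta,v\rangle vv^\top}{\omega^3}.$$
Since $\|v\|\le\sqrt\omega$,
$$\|\nabla\ell\|\le1,\qquad\|\nabla^2\ell\|\le14\,\omega^{-3/2}.\tag{11}$$
The function $\sqrt\omega$ has gradient of norm at most $1$, and its Hessian has eigenvalues in $[\omega^{-3/2},1]$. As $14\lambda<1$, convexity and the derivative bounds follow.

Next,
$$\frac{\|\psi(v)\|^2}2=\frac{\|v\|^2}{2\omega^2}\le\frac{\|v\|^2}{1+\sqrt\omega}=\sqrt\omega-1\le\frac{\|v\|^2}2.$$
The lower bound on $\sqrt\omega-1$ gives the first part of (10), by completing the square. The upper bound gives
$$F_\theta(\lambda\theta)\le\frac{\lambda^2\|\theta\|^2}2-\frac{\lambda^2\|\theta\|^2}{1+\lambda^2\|\theta\|^2}\le-\frac{\lambda^2\|\theta\|^2}2+\lambda^4.\qquad∎$$

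**Proof of Lemma 13.** We use the van Trees argument (Gill and Levit, 1995), written out for adaptive queries.

Fix $t$, and put $j=j(t)$ and $\theta=\theta_j$. Let $J=\{s<t:j(s)=j\}$, so that $|J|\le T/N$. Condition on the learner's internal randomness, on all $\theta_{j'}$ with $j'\ne j$, and on all $\xi_s$ with $j(s)\ne j$.

After subtracting known terms from the cost, the observation in a round $s\in J$ is
$$o_s=\xi_s-b\lambda\langle\theta,\psi_s\rangle,\qquad\psi_s=\psi(u_s/r).$$
Each $\psi_s$ is a function of the earlier observations, and $\hat\theta_t$ is a bounded function of $o=(o_s)_{s\in J}$. The joint density of $(\theta,o)$ is
$$\mu(\theta,o)=\prod_{i=1}^d\sqrt d\,f\big(\sqrt d\,\theta^{(i)}\big)\prod_{s\in J}f\big(o_s+b\lambda\langle\theta,\psi_s\rangle\big).$$
It is compactly supported and $C^1$ in $\theta$. Since $\mu\ge0$, its gradient in $\theta$ vanishes wherever $\mu$ does.

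The score $V=\nabla_\theta\log\mu$ has coordinates
$$V_i=\sqrt d\,\frac{f'}f\big(\sqrt d\,\theta^{(i)}\big)+b\lambda\sum_{s\in J}\psi_s^{(i)}\frac{f'}f(\xi_s).$$
We have $\int f'=0$ and $\int(f')^2/f=\pi^2$. Each $\xi_s$ is independent of $\theta$, of $\psi_s$ and of the earlier rounds, so the summands of $V_i$ are orthogonal. Using $\|\psi_s\|\le1/2$ and $b^2|J|\le d^2$,
$$\mathbb E\|V\|^2\le\pi^2d^2+\frac{\pi^2b^2\lambda^2|J|}4\le\pi^2d^2\Big(1+\frac{\lambda^2}4\Big)\le10d^2.$$
Integration by parts in $\theta$ gives $\mathbb E\langle\hat\theta_t-\theta,V\rangle=d$. By Cauchy–Schwarz, $d^2\le10d^2\,\mathbb E\|\hat\theta_t-\theta\|^2$. Averaging over the conditioning completes the proof. ∎

**Proof of Lemma 14.** Discard the zero columns of $\Xi$. The remaining entries are independent, centered, and bounded by $1/\sqrt d$ in absolute value. For unit vectors $a\in\mathbb R^d$ and $a'\in\mathbb R^N$, Hoeffding's inequality gives
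$$\Pr\big(a^\top\Xi a'\ge4\sqrt{1+N/d}\big)\le e^{-8(d+N)}.$$
The two unit spheres have $\frac14$-nets of sizes at most $9^d$ and $9^N$, and $\|\Xi\|$ is at most twice the maximum of $a^\top\Xi a'$ over these nets. So, except with probability $(9e^{-8})^{d+N}<10^{-4}$,
$$\|\Xi\|\le8\sqrt{1+N/d}\le16\max\{1,\sqrt{N/d}\}\le\frac1{\lambda r}.\qquad∎$$
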